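\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{A Short Proof of the Convergence Theorem for World Model RL}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
World Model RL (WMRL) trains an agent on predicted rewards and corrects them with a few
true ones. Its convergence theorem, due to Yang et al., was derived from four auxiliary
lemmas. We prove the theorem as stated, with its explicit constants, by one chain of
inequalities. The proof is this short because the hypotheses are degenerate: bounded
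rewards, smoothness and global gradient domination force the objective to be constant.
We therefore give a second short proof that needs gradient domination only at the iterates
and so covers non-constant objectives. It yields every term of the original bound with
better constants, plus a floor that is zero whenever the original recalibration lemma is
valid. An example with three trajectories shows that this floor cannot be dropped.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) for research agents is expensive because each reward requires
running an experiment. Yang et al.~\cite{wmrl} propose WMRL, in which a world model predicts
most rewards. The few experiments that are actually run serve to recalibrate the
predictions, and they also supply a second stream of gradients. The main theorem of that
paper \cite[Theorem~4]{wmrl} bounds the optimality gap by a geometric term, a bias term that
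decays with training, and a variance term. Its proof uses lemmas on perturbed ascent,
gradient error, isotonic recalibration and optimal fusion. We ask two questions.

\begin{center}
\textbf{(i)} \emph{How much of this machinery does the theorem need?}\\[2pt]
\textbf{(ii)} \emph{What remains true if gradient domination holds only where training goes?}
\end{center}

For question~\textbf{(i)}, none of it is needed. Gradient domination makes the gradient large
at every poor policy, so one step \emph{against} the gradient gives a policy that is poorer
by a definite amount. A nearly worst policy leaves no room for such a step. Hence all
policies are optimal and the bound follows. This proves the whole theorem, and it also shows
that the theorem as stated says nothing about the algorithm.

Question~\textbf{(ii)} removes this degeneracy. We answer it by completing a square in the
one-step inequality and bounding the recalibration error in mean square. The error tends to
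a number $\Gamma$, the bias left when the world model's distortion is inverted exactly. The
original argument tacitly takes $\Gamma=0$.

This paper makes three contributions.
\begin{itemize}
\item We prove the theorem of \cite{wmrl} in full, with no auxiliary lemma and no probability
(Section~\ref{sec:global}).
\item We prove a sharper bound, up to a term $4M^2\Gamma^2/\mu$, under gradient domination
along the run (Section~\ref{sec:local}).
\item We show that the bound is false in that setting if the extra term is omitted
(Section~\ref{sec:floor}).
\end{itemize}

\section{Related Work}

\paragraph{Gradient domination and its limits.}
Linear convergence under gradient domination goes back to Polyak~\cite{polyak}. The global
condition is known to be restrictive. Karimi, Nutini and Schmidt \cite[Section~3]{kns} note
that it conflicts with bounded gradients, and Boumal, Criscitiello and Rebjock~\cite{bcr}
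show that $C^\infty$ functions satisfying it on $\R^d$ are nonlinear least squares. Closest
to our first proof is \cite[Theorem~3.5]{fisher}, which establishes a limitation of uniform
weak gradient domination for objectives that are bounded below. Our first proof applies this
known kind of obstruction to WMRL, through a textbook smoothness inequality. In the second
proof, the one-step bound adapts that of Ajalloeian and Stich~\cite{as} for biased gradients.
Restricting to the event that the iterates stay in a good region is also an established
device; see Weissmann et al.~\cite{wkad}.

\paragraph{Recalibrated rewards.}
The algorithm, the error model, and the plan of feeding a calibration estimate into an ascent
recursion all come from \cite{wmrl}, which contains the only earlier proof of the theorem
that we know of. The stability of isotonic regression in the maximum norm is known
\cite[Lemma~1]{yb}, and we reprove the case we need. Landesberg~\cite{land} observes that
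calibration cannot recover information that a coarse judge has lost. Mao et al.~\cite{mao}
study WMRL empirically and point out that a monotone map can flip the sign of an advantage.
Our example turns such effects into a lasting optimality gap. Gaur, Saxena and Aggarwal
\cite[Proposition~C.52]{gsa} use a similar sinusoidal policy to show that uniform gradient
domination can fail.

\section{Method}
\label{sec:method}

This section recalls the method of \cite{wmrl}: first the gradient estimate, then the two
corrections.

\subsection{Preliminaries}

A policy $\pi_\theta$, with $\theta\in\R^d$, generates a trajectory $\tau$ with true score
$r(\tau)\in[0,1]$. The objective is $J(\theta):=\E_{\tau\sim\pi_\theta}[r(\tau)]$. We use the
usual identities $\E[s]=0$ and $\E[rs]=\nabla J$ for $s:=\nabla_\theta\log\pi_\theta(\tau)$.
A group of $n\ge2$ independent trajectories, graded by scores $x_1,\dots,x_n$ with mean
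$\bar x$, yields the estimate
\[
G(x):=\frac1n\sum_{i=1}^n (x_i-\bar x)\,s_i .
\]
Step $t=1,\dots,T$ sets $\theta_t=\theta_{t-1}+\gamma\hat g_t$. We write $\E_t$ for
expectation given everything before step $t$.

\subsection{Recalibration and Fusion}

A world model predicts a score $\hat r$ for each trajectory. Each step draws independent
groups, with a fixed positive number of each of two kinds. An \emph{anchor group} is graded
by $r$, and its pairs $(\hat r,r)$ join a pool that gains $a$ pairs per step. A \emph{world
model group} is graded by $f_t(\hat r)$, where the map $f_t$ is fitted on $at$ earlier pairs
(one batch is drawn from $\pi_{\theta_0}$ before training). The remaining bias is
\[
b_t(\tau):=\E_t[f_t(\hat r)\mid\tau]-r(\tau),\qquad \beta_t:=\sup_\tau|b_t(\tau)| .
\]
As in the analysis of \cite{wmrl}, positive constants $V_E$ and $V_{WM}$ bound the
conditional variances of $G(r)$ and $G(f_t(\hat r)-b_t)$, where the variance of a vector $X$
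is $\E\|X-\E X\|^2$. Let $V_j$ be the constant for the kind of group $j$. The update
$\hat g_t$ averages the group estimates with weights $w_j\propto 1/V_j$. We put
\[
H:=\Big(\frac1{V_E}+\frac1{V_{WM}}\Big)^{-1}=\frac{V_{WM}}{1+V_{WM}/V_E}.
\]

Two recalibration maps appear in \cite{wmrl}. The \emph{forward map}, in its Equation~(4),
is the non-decreasing least-squares regression of $r$ on $\hat r$. The \emph{inverse map} is
the one its proof analyzes. Let $\ell_1<\dots<\ell_K$ be the possible true scores, with
$K\ge2$, and let $m_k$ be the mean of $\hat r$ over the pairs with $r=\ell_k$. Take the
non-decreasing least-squares fit $(\hat\phi_k)$ to $(m_k)$, with any positive weights, and
let $\hat\Phi$ interpolate the points $(\ell_k,\hat\phi_k)$ linearly. The inverse map is
$\hat\Phi^{-1}$. Here, for a continuous non-decreasing $\Psi$ on $[\ell_1,\ell_K]$, we let
$\Psi^{-1}(y)$ be $\ell_1$ if $y\le\Psi(\ell_1)$, otherwise $\ell_K$ if $y\ge\Psi(\ell_K)$,
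and otherwise the least solution of $\Psi(x)=y$.

\section{Theoretical Analysis}

We state the original theorem, its version along the run, and the counterexample, in that
order. Appendix~\ref{app:proofs} proves all three and uses no result of \cite{wmrl}.

\subsection{Setup}

Let $J^\star:=\sup_\theta J(\theta)$ and $\Delta_t:=J^\star-J(\theta_t)$. The hypotheses are
those of \cite{wmrl}.

\begin{assumption}[Regularity]
\label{ass:reg}
For all $\theta\in\R^d$ and all $\tau$:
(a)~$\nabla J$ is $L$-Lipschitz;
(b)~$\|\nabla_\theta\log\pi_\theta(\tau)\|\le M$;
(c)~gradient domination holds with a constant $\mu>0$, that is,
\begin{equation}
\label{eq:pl}
\|\nabla J(\theta)\|^2\ge 2\mu\,(J^\star-J(\theta)).
\end{equation}
\end{assumption}

\begin{assumption}[Score scale]
\label{ass:scale}
We have $\hat r=\phi(r(\tau))+\xi$ with $\phi(\ell_1)<\dots<\phi(\ell_K)$. The noise $\xi$ is
drawn afresh for each trajectory, from a mean-zero law on $[-1,1]$ that may depend on $\tau$.
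\end{assumption}

Fix $q>0$. We say that \emph{coverage} holds at step $t$ if each level $\ell_k$ has at least
$qat$ of the $at$ pairs. The constants of \cite{wmrl} are then
\[
B:=\max_k|\phi(\ell_k)-\ell_k|,\quad
\lambda:=\frac{\max_k(\ell_{k+1}-\ell_k)}{\min_k(\phi(\ell_{k+1})-\phi(\ell_k))},\quad
c_f^2:=\frac{2\lambda^2}{qa},\quad
T_0:=\frac{c_f^2}{B^2}.
\]
We take $\gamma\mu\le4$, as the original statement implicitly does, so that its powers are
defined.

\subsection{The Theorem as Stated}
\label{sec:global}

\begin{theorem}[Convergence of WMRL; Theorem~4 of \cite{wmrl}]
\label{thm:main}
Under Assumption~\ref{ass:reg}, for all $T\ge1$ and $\delta\in(0,1)$,
\begin{equation}
\label{eq:main}
\begin{aligned}
J^\star-\E[J(\theta_T)]\le{}&
\Big(1-\frac{\gamma\mu}{4}\Big)^{T}\Delta_0
+\frac{64c_f^2M^2}{\mu}\cdot\frac{\log(2KT/\delta)}{T}\\
&+4\gamma TM^2B^2\Big(1-\frac{\gamma\mu}{4}\Big)^{T/2}
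+\frac{4L\gamma}{\mu}H .
\end{aligned}
\end{equation}
The two middle terms may be replaced by $8M^2B^2/\mu$, or by
$\widetilde O\big(M^2B^2/(1+T/T_0)\big)$. Each of these bounds also holds surely for
$\Delta_T$ itself.
\end{theorem}

This contains both the main-text and the explicit forms of the original theorem, for either
recalibration map. The original also assumes $\gamma\le1/(8L)$, Assumption~\ref{ass:scale}
and coverage, and it allows a failure probability $\delta$. We need none of these, except to
give the constants a meaning. The proof, in Appendix~\ref{app:main}, shows that $J$ is
constant.

\subsection{Gradient Domination Along the Run}
\label{sec:local}

We now drop Assumption~\ref{ass:reg}(c). WMRL uses raw predictions during a warm-up, whose
length the original proof leaves open. We set it to $t_0:=2\Lambda T_0$, where
$\Lambda:=1+\log(2K)$ and $t_0=\infty$ if $B=0$. Thus $f_t$ is the identity for $t\le t_0$,
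and also whenever some level has no pair. Let $C_t$ be the event that \eqref{eq:pl} holds at
$\theta_0,\dots,\theta_{t-1}$ and that coverage holds at every step in $(t_0,t]$.

\begin{theorem}[Convergence along the run]
\label{thm:local}
Suppose Assumptions~\ref{ass:reg}(a,b) and~\ref{ass:scale} hold, $0<\mu\le L$ and
$\gamma\le1/(2L)$. Then WMRL with the inverse map satisfies
\begin{equation}
\label{eq:local}
\E[\Delta_T\one_{C_T}]\le
\Big(1-\frac{\gamma\mu}{2}\Big)^{T}\Delta_0
+\underbrace{R_T}_{\text{decaying bias}}
+\underbrace{\frac{2L\gamma}{\mu}H}_{\text{variance}}
+\underbrace{\frac{4M^2}{\mu}\Gamma^2}_{\text{floor}} .
\end{equation}
Here $\Gamma:=\sup_\tau|\E[\Phi^{-1}(\hat r)\mid\tau]-r(\tau)|$, the function $\Phi$
interpolates the points $(\ell_k,\phi(\ell_k))$ linearly, and $R_T$ is the smallest of
\begin{equation}
\label{eq:R}
\frac{2M^2B^2}{\mu},\qquad
\frac{8\Lambda\log(eT)}{\mu}\cdot\frac{M^2B^2}{1+T/T_0},\qquad
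\frac{8\Lambda c_f^2M^2}{\mu T}+\frac{\gamma TM^2B^2}{2}\Big(1-\frac{\gamma\mu}{2}\Big)^{T/2}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:local}. The condition $\mu\le L$ is automatic once
\eqref{eq:pl} holds at one non-optimal point. If $\Pr(C_T)\ge1-\delta$, then dividing
\eqref{eq:local} by $1-\delta$ bounds the expected gap given $C_T$, and adding $\delta$
bounds the unconditional one.

Since $\Lambda\le2\log(2KT/\delta)$, every term of \eqref{eq:local} other than the floor is
at most its counterpart in \eqref{eq:main}. The floor vanishes for a noiseless world model.
More generally, $\Phi^{-1}$ is $\lambda$-Lipschitz and sends $\phi(r)$ to $r$, so
$\Gamma\le\lambda\sigma$ when the noise has standard deviation at most $\sigma$.

This second proof is also lighter than the original. It does not condition on a
concentration event or take a union bound over steps. It needs no min--max formula for
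isotonic regression, no separation between the fitted values, and no optimization over
fusion weights.

\subsection{The Floor Cannot Be Dropped}
\label{sec:floor}

Lemma~11 of \cite{wmrl} asserts that $\beta_t\to0$. Its proof bounds
$|f_t(\E[\hat r\mid\tau])-r(\tau)|$, which can differ from $|b_t(\tau)|$ because $f_t$ is not
affine. Our Lemma~\ref{lem:recal} shows that under coverage the error of the inverse map
tends to $\Gamma$. So the assertion can hold only if $\Gamma=0$, and then
Theorem~\ref{thm:local} has no floor. When $\Gamma>0$, the conclusion itself can fail.

\begin{proposition}[A lasting gap]
\label{prop:floor}
There is an instance with $d=1$ and $K=3$ that satisfies Assumptions~\ref{ass:reg}(a,b)
and~\ref{ass:scale} and has the following property. For either recalibration map and any
fixed $V_E,V_{WM}$, there is $c>0$ such that, with $\gamma=T^{-2/3}$ and $T$ large,
\[
\Pr\big(C_T\text{ holds and }\Delta_T\ge c\big)\ge0.99 .
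\]
\end{proposition}

The proof is in Appendix~\ref{app:floor}. For this step size and fixed $\delta$, the right
side of \eqref{eq:main} tends to zero. Hence \eqref{eq:main} does not extend unchanged to
the setting of Section~\ref{sec:local}.

\section{Conclusion}

The convergence theorem for WMRL follows from a single downhill gradient step, because its
hypotheses admit only constant objectives. With gradient domination assumed only along the
run, a short argument recovers the intended rates for the inverse map, up to a floor that
cannot be omitted in general. These results concern the guarantee alone and do not bear on
the empirical findings of \cite{wmrl}.

\begin{thebibliography}{99}

\bibitem{wmrl}
X.~Yang, S.~Sarwar, J.~Cheng, Z.~Shi, D.~Li, H.~Chen, H.~Zhang, X.~Fan, C.~Guo, J.~He, and
Z.~Liao. Scaling automatic research agents via world models. arXiv:2608.12564, 2026.

\bibitem{polyak}
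B.~T. Polyak. Gradient methods for the minimisation of functionals.
\emph{USSR Computational Mathematics and Mathematical Physics}, 3(4):864--878, 1963.

\bibitem{kns}
H.~Karimi, J.~Nutini, and M.~Schmidt. The Polyak--{\L}ojasiewicz paper: A 10-year
retrospective. arXiv:2611.17745, 2026.

\bibitem{bcr}
N.~Boumal, C.~Criscitiello, and Q.~Rebjock. Smooth, globally Polyak--{\L}ojasiewicz functions
are nonlinear least-squares. arXiv:2604.07972, 2026.

\bibitem{fisher}
Beyond uniform Fisher non-degeneracy: Exploratory compatible regression for policy
optimization. arXiv:2612.38297, 2026.

\bibitem{as}
A.~Ajalloeian and S.~U. Stich. On the convergence of SGD with biased gradients.
arXiv:2008.00051, 2020.

\bibitem{wkad}
S.~Weissmann, S.~Klein, W.~Azizian, and L.~D\"oring. Almost sure convergence rates of
stochastic gradient methods under gradient domination. arXiv:2405.13592, 2024.

\bibitem{yb}
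F.~Yang and R.~F. Barber. Contraction and uniform convergence of isotonic regression.
arXiv:1706.01852, 2017.

\bibitem{land}
E.~Landesberg. When LLM judge scores look good but best-of-$N$ decisions fail.
arXiv:2603.12520, 2026.

\bibitem{mao}
Y.~Mao, Z.~Wen, Y.~Zhao, et al. Which world-model errors matter for training language agents?
arXiv:2611.36982, 2026.

\bibitem{gsa}
M.~Gaur, N.~Saxena, and V.~Aggarwal. Improved sample complexity analysis for first order
bilevel reinforcement learning. arXiv:2611.01500, 2026.

\bibitem{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\end{thebibliography}

\appendix

\section{Notation}

\begin{center}
\small
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$G(x)$, $\hat g_t$ & estimate from one group, and the fused update\\
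$f_t$, $b_t$, $\beta_t$ & recalibration map, its bias, and the largest absolute bias\\
$V_E$, $V_{WM}$, $H$ & variance bounds for the two kinds of group and for their fusion\\
$\hat\Phi$, $\Phi$ & fitted and true distortion, interpolated between levels\\
$a$, $q$ & new pairs per step, and the coverage fraction\\
$B$, $\Gamma$ & bias of the raw scores and of the exactly inverted scores\\
$\Lambda$, $t_0$ & $1+\log(2K)$, and the warm-up length $2\Lambda T_0$\\
$\Delta_t$, $C_t$ & optimality gap, and the event of domination and coverage up to step $t$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}
\label{app:proofs}

Appendix~\ref{app:main} is the entire proof of the main theorem. The remaining subsections
concern question~\textbf{(ii)}. We use two standard facts. First, an $L$-Lipschitz gradient
gives
\begin{equation}
\label{eq:smooth}
|J(\theta+v)-J(\theta)-\langle\nabla J(\theta),v\rangle|\le\tfrac L2\|v\|^2 .
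\end{equation}
Second, Hoeffding's lemma~\cite{hoeffding} states that $\E e^{uX}\le e^{u^2l^2/8}$ for all
real $u$ if $X$ has mean zero and lies in an interval of length $l$.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Since $0\le J\le1$, the infimum of $J$ is finite. For every $\theta$, \eqref{eq:smooth} and
\eqref{eq:pl} give
\[
\inf J\;\le\;J\Big(\theta-\frac{\nabla J(\theta)}{L}\Big)
\;\le\;J(\theta)-\frac{\|\nabla J(\theta)\|^2}{2L}
\;\le\;J(\theta)-\frac{\mu}{L}\big(J^\star-J(\theta)\big).
\]
Letting $J(\theta)\to\inf J$ yields $J^\star\le\inf J$. So $J$ is constant and $\Delta_T=0$
on every run, while each claimed bound is non-negative.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}
\label{app:local}

\begin{proof}
Put $\kappa:=1-1/n\in[\frac12,1)$ and $\rho:=1-\gamma\mu/2\in(0,1)$.

\emph{Step 1, one update.}
Write $\nabla:=\nabla J(\theta_{t-1})$. Let $v$ be the sum of $w_jG(b_t)$ over the world
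model groups. Cauchy--Schwarz gives $\|G(x)\|\le M\max_i|x_i|$, so $\|v\|\le M\beta_t$.
The remainder $\hat g_t-v$ is built from unbiased scores on independent groups. It therefore
has conditional mean $\kappa\nabla$ and conditional variance at most
$\sum_jw_j^2V_j=(\sum_j1/V_j)^{-1}\le H$. Thus $\hat g_t=h+z$, where $h:=\kappa\nabla+v$,
$\E_tz=0$ and $\E_t\|z\|^2\le H$.

Use \eqref{eq:smooth}, then $\|h+z\|^2\le2\|h\|^2+2\|z\|^2$ and $L\gamma\le1/(2\kappa)$, and
complete the square:
\begin{align*}
\E_tJ(\theta_t)-J(\theta_{t-1})
&\ge\gamma\,\E_t\Big[\langle\nabla,h\rangle-\frac{\|h\|^2}{2\kappa}\Big]-L\gamma^2H\\
&=\frac{\gamma\kappa}{2}\|\nabla\|^2-\frac{\gamma}{2\kappa}\E_t\|v\|^2-L\gamma^2H .
\end{align*}
On $C_t$, inequality \eqref{eq:pl} turns this into
$\E_t\Delta_t\le\rho\Delta_{t-1}+\gamma M^2\beta_t^2+L\gamma^2H$.

\emph{Step 2, the recursion.}
Let $\varepsilon_t:=\min(B^2,\,2\Lambda c_f^2/t)$. Then
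$\E[\beta_t^2\one_{C_t}]\le2\Gamma^2+\varepsilon_t$. For $t\le t_0$ this holds because
$\beta_t^2=B^2=\varepsilon_t$. For $t>t_0$ it follows from Lemma~\ref{lem:recal} below and
$\beta_t^2\le2\Gamma^2+2(\beta_t-\Gamma)^2$. The event $C_t$ is determined before step $t$
and is contained in $C_{t-1}$, with $C_0$ the sure event. Hence
\[
\E[\Delta_t\one_{C_t}]\le\rho\,\E[\Delta_{t-1}\one_{C_{t-1}}]
+\gamma M^2(2\Gamma^2+\varepsilon_t)+L\gamma^2H .
\]
Since $\sum_{i\ge0}\rho^i=2/(\gamma\mu)$, iterating gives \eqref{eq:local} with
$S:=\gamma M^2\sum_{t=1}^T\rho^{T-t}\varepsilon_t$ in place of $R_T$.

\emph{Step 3, the bias sum.}
The weights $\rho^{T-t}$ increase in $t$, while $\varepsilon_t$ is non-increasing. The
weighted mean of the $\varepsilon_t$ is therefore at most their plain mean (Chebyshev's sum
inequality), so
\[
S\le\frac{2M^2}{\mu T}\sum_{t=1}^T\varepsilon_t
\le\frac{2M^2B^2}{\mu}\min\Big(1,\ \frac{2\Lambda T_0\log(eT)}{T}\Big).
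\]
As $\min(1,T_0/T)\le2/(1+T/T_0)$, this gives the first two bounds in \eqref{eq:R}. The third
follows by inserting $\varepsilon_t\le4\Lambda c_f^2/T+B^2\one_{t\le T/2}$ into $S$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:floor}}
\label{app:floor}

The idea is to make the predictions binary, so that every recalibration map acts on them as
an affine map and cannot undo a nonlinear distortion.

\begin{proof}
\emph{Step 1, the instance.}
Take three trajectories with scores $0,\frac12,1$ and probabilities
\[
\pi_\theta=\tfrac1{12}\big(4-\sin\theta-\cos\theta,\ \ 4+2\sin\theta,\ \
4-\sin\theta+\cos\theta\big).
\]
Each probability is at least $\frac16$, and $J(\theta)=(6+\cos\theta)/12$. We may take $M=1$
and $L=\frac1{12}$, and \eqref{eq:pl} holds for $|\theta|\le\pi/2$ with $\mu=\frac1{24}$.
Let $\hat r\in\{0,1\}$ have means $0,\frac34,1$ on the three trajectories. Then $B=\frac14$,
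$\lambda=2$ and $\E\hat r=J(\theta)+(2+\sin\theta)/24$. Set $q=\frac1{12}$ and
$\theta_0=\arctan\frac12$.

By Hoeffding's lemma, applied conditionally to each pair, and Markov's inequality, a given
level has fewer than $N/12$ of the first $N$ pairs with probability at most $e^{-N/72}$.
Since $at_0>aT_0=1536$, coverage ever fails after the warm-up with probability at most
$3\sum_{N>1536}e^{-N/72}<10^{-6}$.

\emph{Step 2, the drift.}
We claim that $\alpha:=f_t(1)-f_t(0)$ lies in $[q,1]$ during the warm-up and under coverage.
For the identity, $\alpha=1$. For the inverse map, $m_1=0\le m_2\le m_3=1$, so again
$\alpha=1$. For the forward map, all pairs with $\hat r=1$ have $r\ge\frac12$, and a fraction
at least $q$ of them have $r=1$. Their mean score is thus at least $(1+q)/2$. Symmetrically,
the mean score at $\hat r=0$ is at most $(1-q)/2$. These two means are the fitted values,
which proves the claim.

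Let $w\in(0,1)$ be the total weight of the world model groups, and let $\kappa=1-1/n$. At
$\theta=\theta_{t-1}$,
\[
\E_t\hat g_t=\frac{\kappa}{24}\big[w\alpha\cos\theta-2(1-w+w\alpha)\sin\theta\big].
\]
On $[-\pi/2,\pi/2]$ this changes sign once, from positive to negative, at a point of the
interval $I:=[2\eta,\arctan\frac12]$, where $\eta:=\frac12\arctan(wq/2)$.

\emph{Step 3, the run stays near $I$.}
Let $D_t$ be the distance from $\theta_t$ to $I$, so $D_0=0$. Freeze the run as soon as
$D_t\ge\eta$, or just before a step after the warm-up at which coverage fails. For a step
that is taken, let $p$ be the point of $I$ nearest to $\theta_{t-1}$. By Step~2 and
$|\hat g_t|\le1$,
\[
\E_tD_t^2\le\E_t(\theta_t-p)^2
\le D_{t-1}^2+2\gamma(\theta_{t-1}-p)\E_t\hat g_t+\gamma^2
\le D_{t-1}^2+\gamma^2 .
\]
The frozen run therefore has $\Pr(D_T\ge\eta)\le\gamma^2T/\eta^2=T^{-1/3}/\eta^2$. With
probability at least $1-10^{-6}-T^{-1/3}/\eta^2$, the run is not frozen by time $T$ and
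$\theta_0,\dots,\theta_T\in[\eta,1]$. In that case $C_T$ holds and
$\Delta_T\ge c:=(1-\cos\eta)/12$.
\end{proof}

\subsection{Auxiliary lemma}

The one lemma we need enters Step~2 of Appendix~\ref{app:local}. It compares the fitted
inverse with the exact one, so only the slope of the true distortion matters.

\begin{lemma}[Recalibration error]
\label{lem:recal}
Under Assumption~\ref{ass:scale}, the inverse map satisfies
$\E[(\beta_t-\Gamma)^2\one_{C_t}]\le\Lambda c_f^2/t$ for all $t>t_0$.
\end{lemma}

\begin{proof}
On $C_t$, let $Z:=\max_k|m_k-\phi(\ell_k)|$.

\emph{Step 1, a deterministic bound.}
Fix $k$, and let $j\le k$ be the first index with $\hat\phi_j=\hat\phi_k$. Then
$\hat\phi_j\le m_j$, since otherwise lowering $\hat\phi_j$ slightly would improve the fit.
So $\hat\phi_k\le\phi(\ell_j)+Z\le\phi(\ell_k)+Z$. The last such index gives the matching
lower bound, and hence $|\hat\Phi-\Phi|\le Z$ everywhere.

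For any $y$, let $x:=\Phi^{-1}(y)$ and $x':=\hat\Phi^{-1}(y)$. If $x'>x$, then $x'>\ell_1$
and $x<\ell_K$, so $\hat\Phi(x')\le y\le\Phi(x)$. All slopes of $\Phi$ are at least
$1/\lambda$, and therefore
\[
(x'-x)/\lambda\le\Phi(x')-\Phi(x)\le\Phi(x')-\hat\Phi(x')\le Z .
\]
The case $x'<x$ is symmetric. Thus $|f_t-\Phi^{-1}|\le\lambda Z$ everywhere, which gives
$|\beta_t-\Gamma|\le\lambda Z$.

\emph{Step 2, the second moment.}
Let $N_k$ be the number of pairs at level $k$ and $Y_k$ the sum of their noises, so that
$m_k-\phi(\ell_k)=Y_k/N_k$. Apply Hoeffding's lemma to each pair in turn, conditionally on
its trajectory and on the past. This gives $\E\exp(\pm uY_k-u^2N_k/2)\le1$ for $u>0$. If
$\pm Y_k\ge uN_k$ and $N_k\ge qat$, the exponent is at least $qatu^2/2$. Markov's inequality
then yields $\Pr(C_t,\,Z\ge u)\le2Ke^{-qatu^2/2}$, so
\[
\lambda^2\,\E[Z^2\one_{C_t}]
\le\lambda^2\int_0^\infty\min\big(1,\,2Ke^{-qaty/2}\big)\,dy
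=\frac{2\lambda^2\Lambda}{qat}=\frac{\Lambda c_f^2}{t}. \qedhere
\]
\end{proof}

\end{document}
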